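\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{apptheorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\CE}{CE}
\DeclareMathOperator{\KCE}{KCE}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\given}{\,|\,}

\title{Universal kernels detect miscalibration: \\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A calibration measure should be zero for calibrated models and for no others.
  Widmann, Lindsten, and Zachariah proved that the kernel calibration error of
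  a multi-class classifier has this property for every universal matrix-valued
  kernel. Their proof and its known alternatives leave the essential step to a
  theorem about Borel measures, such as regularity, the $\pi$--$\lambda$
  theorem, or the density of continuous functions in $L^2$. We give a proof of
  less than half a page whose only tool is dominated convergence. It studies
  the weights that preserve the whole space of undetected residuals. The same
  argument covers the Laplacian kernel used in their experiments without first
  showing that this kernel is universal.
\end{abstract}

\section{Introduction}

Suppose that a road service receives every evening the probabilities of a dry, a
wet, and an icy road on the next morning. On half of the evenings the forecast
is $(0.6, 0.3, 0.1)$, and on the other half it is $(0.6, 0.1, 0.3)$. Suppose
also that the actual frequencies are the other way round. The forecast is then
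right on average, and it reports the most likely outcome with the right
confidence. Nevertheless, a service that trusts it spreads salt on the wrong
nights.

Such a failure goes unnoticed if one checks only the largest predicted
probability, as is common for neural networks \citep{guo17}. It is excluded by
strong calibration, which concerns the entire predicted distribution
\citep{broecker09,vaicenavicius19}. In our example the errors of the two
forecasts cancel, and they become visible once we weight the two forecasts
differently. \citet{kumar18} took such weights from a reproducing kernel Hilbert
space (RKHS) in order to assess the most confident prediction. \citet{widmann19}
introduced the kernel calibration error ($\KCE$), which assesses strong
calibration by means of matrix-valued kernels. Their main theorem says that no
miscalibration escapes a universal kernel. It is the reason why a test of the
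hypothesis $\KCE = 0$ is a test of calibration.

The theorem needs a proof because the functions in the RKHS are continuous,
whereas the predictions that underrate a class may form an arbitrary Borel set.
\citet{widmann19} approximate this set, using the regularity of Borel measures
and Urysohn's lemma. Later work writes the calibration error as a maximum mean
discrepancy and appeals to the theory of characteristic kernels
\citep{widmann21,moskvichev25}. There the same step is contained in the result
that continuous functions determine a measure
\citep[Lemma~9.3.2]{dudley02}, on which the argument of \citet{gretton12} rests.
For general conditional moment restrictions, \citet{muandet20} start from a
different hypothesis, namely integral strict positive definiteness of the
kernel.

\section{Our contribution}

We give a simpler proof of Theorem~1 of \citet{widmann19}, which is Theorem~E.1
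in their supplement. The statement is unchanged: the kernel is any universal
matrix-valued kernel, and nothing is assumed about the distribution of the data
or the smoothness of the calibration function.

Instead of approximating the residual of the given model, we consider all
residuals that the kernel fails to detect, and ask by which weights they can be
multiplied without being detected. Such weights can be applied one after
another, so they are closed under products. This observation replaces the
measure-theoretic theorems listed above. We also use it to treat the Laplacian
kernel directly.

The main text contains the statements, the idea, and a comparison with earlier
arguments. The complete proof of the main theorem is in Appendix~\ref{app:ce}.

\section{Background}

We recall the definitions of \citet{widmann19} and keep their notation.

\subsection{Probabilistic setting}

The random variable $X$ is an input and $Y \in \{1,\ldots,m\}$ is its class. A
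\emph{probabilistic model} is a measurable map $g$ from the input space to the
simplex $\Delta^m \coloneqq \{t \in \R^m_{\geq 0} \colon \|t\|_1 = 1\}$, which
carries its Borel $\sigma$-algebra.

\subsection{Calibration}

The \emph{calibration function} $r \colon \Delta^m \to \Delta^m$ is a Borel
version of the conditional class distribution,
\begin{equation*}
  r_y(t) \coloneqq \Prob[Y = y \given g(X) = t].
\end{equation*}
We call $\delta(t) \coloneqq r(t) - t$ the \emph{residual}. The model is
\emph{strongly calibrated} if $\delta(g(X)) = 0$ almost surely.

\subsection{Matrix-valued kernels}

A \emph{matrix-valued kernel} is a map
$k \colon \Delta^m \times \Delta^m \to \R^{m \times m}$ for which all block
matrices $(k(t_i,t_j))_{i,j=1}^n$ are symmetric and positive semi-definite. Its
RKHS is the Hilbert space $\mathcal{H}$ of functions $\Delta^m \to \R^m$ that
contains $k(\cdot,t)v$ and satisfies
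$v^\intercal f(t) = \langle k(\cdot,t)v, f\rangle_{\mathcal{H}}$ for all
$t \in \Delta^m$, $v \in \R^m$, and $f \in \mathcal{H}$ \citep{micchelli05}. Let
$\mathcal{C}$ be the space of continuous functions $\Delta^m \to \R^m$ with the
uniform norm. The kernel is \emph{universal} if $\mathcal{H}$ is a dense
subspace of $\mathcal{C}$.

\section{Identification of calibrated models}

\subsection{Kernel calibration error}

\begin{definition}[{\citet[Definitions~2 and~3]{widmann19}}]
  For a non-empty set $\mathcal{F} \subset \mathcal{C}$, put
  \begin{equation*}
    \CE[\mathcal{F}, g] \coloneqq \sup_{f \in \mathcal{F}} \Expect\big[\delta(g(X))^\intercal f(g(X))\big].
  \end{equation*}
  When $\mathcal{F}$ is the unit ball of the RKHS of $k$, this quantity is
  written $\KCE[k,g]$.
\end{definition}

\begin{theorem}[{\citet[Theorem~1]{widmann19}; cf.~Theorem~\ref{thm:ce}}]\label{thm:main}
  For every universal matrix-valued kernel $k$, the models $g$ with
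  $\KCE[k,g] = 0$ are exactly the strongly calibrated ones.
\end{theorem}

\subsection{Masks}

Let $\mathcal{N}$ be the space of bounded Borel functions that are orthogonal to
$\mathcal{C}$ under the distribution of $g(X)$. If the $\KCE$ is zero, then
$\delta \in \mathcal{N}$. We call a Borel weight $w \colon \Delta^m \to [0,1]$ a
\emph{mask} if $w\mathcal{N} \subset \mathcal{N}$.

Continuous weights are masks, and masks are closed under $w \mapsto 1 - w$ and
under countable products. These two operations generate the indicator of every
Borel set. We may therefore mask everything except the predictions that
underrate a given class. On these predictions the errors for that class have the
same sign and cannot cancel, so they must vanish.

It matters that a mask preserves all of $\mathcal{N}$. Knowing only that
$w\delta$ and $w'\delta$ belong to $\mathcal{N}$ gives no direct information
about $ww'\delta$. This missing closure under products is what usually calls for
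the $\pi$--$\lambda$ theorem.

\subsection{Laplacian kernel}

To apply Theorem~\ref{thm:main} one has to know that a given kernel is
universal. For the kernel in their experiments, \citet{widmann19} rely on the
universality of the scalar Laplacian kernel and on a result of
\citet[Theorem~14]{caponnetto08}. With masks neither is needed.

\begin{theorem}[cf.~Theorem~\ref{thm:laplace}]\label{thm:main_laplace}
  The conclusion of Theorem~\ref{thm:main} holds for
  $k(s,t) = \exp(-\|s-t\|_{\mathrm{TV}}/\nu)\,\mathbf{I}_m$, where $\nu > 0$ and
  $\|s-t\|_{\mathrm{TV}} \coloneqq \|s-t\|_1/2$.
\end{theorem}

\section{Comparisons}

\subsection{Earlier proofs}

Theorem~\ref{thm:main} follows in two lines if one cites that $\mathcal{C}$ is
dense in $L^2$, or that continuous functions determine a measure. Such a
citation contains the whole difficulty. Indeed, already for two classes the
theorem implies that continuous functions determine a probability measure on an
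interval (Remark~\ref{rem:uniqueness}). We therefore compare proofs by what they
need beyond the definitions and dominated convergence, as listed in
Table~\ref{tab:proofs}.

\begin{table}[!htbp]
  \centering
  \caption{Results that are used to pass from continuous functions to Borel sets.}
  \label{tab:proofs}
  \smallskip
  \begin{tabular}{p{0.44\linewidth}p{0.47\linewidth}} \toprule
    Approach & Imported results \\ \midrule
    Continuous witness \citep{widmann19} &
    regularity of Borel measures, Urysohn's lemma \\[3pt]
    Equality of joint distributions \citep{gretton12,widmann21} &
    uniqueness of measures, via regularity or the $\pi$--$\lambda$ theorem \\[3pt]
    Density of the RKHS in $L^2$ \citep{carmeli10} &
    density of $\mathcal{C}$ in $L^2$, e.g., via simple functions and Lusin's
    theorem \citep[Theorem~3.14]{rudin86} \\[3pt]
    Masks & none \\ \bottomrule
  \end{tabular}
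\end{table}

The most economical standard argument that we know extends the orthogonality
from $\mathcal{H}$ to $\mathcal{C}$, reaches closed sets by dominated
convergence, and checks that the sets on which $\delta$ integrates to zero form
a $\lambda$-system. It then invokes the $\pi$--$\lambda$ theorem, whose proof
introduces a minimal $\lambda$-system and runs through two further rounds of
auxiliary $\lambda$-systems \citep[Theorem~3.2]{billingsley95}. Our proof keeps
the first two steps, replaces the third by a check of about the same length, and
needs nothing in place of the fourth.

One can also show by hand that the sets whose indicators are $L^2$-limits of
continuous functions form a $\sigma$-algebra. Our argument is dual to this one.
In the direct version, intersections are handled by truncating two approximating
sequences and estimating the error of their product. For masks the corresponding
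step is $w(w'\mathcal{N}) \subset w\mathcal{N} \subset \mathcal{N}$.

\subsection{Origin of the ideas}

The ingredients are classical. The passage from $\mathcal{H}$ to $\mathcal{C}$
is the one used by \citet{gretton12} and \citet{widmann19}, and the latter also
restrict the residual to a set on which it has a sign. Cutoffs built from the
distance function are standard \citep{dudley02}. Multiplying an element of an
annihilator by a function is the device in the proof of the Stone--Weierstrass
theorem by \citet{debranges59}. Families of $[0,1]$-valued functions that are
closed under products and under $w \mapsto 1-w$ were studied by
\citet{jewett63}, following von Neumann. Finally, the step from continuous masks
to Borel masks is an elementary form of a familiar fact in spectral theory: a
closed subspace that is invariant under a bounded self-adjoint operator is
invariant under its spectral projections. For operator methods in questions of
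$L^2$ density, see \citet{wojtylak05}. We claim none of these ideas, only their
combination into a direct proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We have derived the identification of strongly calibrated models by universal
kernels from dominated convergence and the definition of the Borel
$\sigma$-algebra. Like the theorem itself, the argument is qualitative and gives
no lower bound on the $\KCE$ of a miscalibrated model. Such bounds depend on the
kernel, as the results of \citet{blasiok23} for binary classification show.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Notation}

Let $G \coloneqq g(X)$. For bounded Borel functions
$u, f \colon \Delta^m \to \R^m$ we write
\begin{equation*}
  \langle u, f \rangle \coloneqq \Expect\big[u(G)^\intercal f(G)\big],
\end{equation*}
so that $\CE[\mathcal{F},g] = \sup_{f \in \mathcal{F}} \langle \delta, f\rangle$.
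The residual $\delta$ is a bounded Borel function whose components sum to zero.
We regard the unit vectors $e_1,\ldots,e_m$ also as constant functions on
$\Delta^m$.

\section{Calibration error}\label{app:ce}

The unit ball of a universal RKHS is symmetric and spans a dense subspace of
$\mathcal{C}$. Hence Theorem~\ref{thm:main} is a special case of the following
statement.

\begin{apptheorem}\label{thm:ce}
  Let $\mathcal{F} = -\mathcal{F}$ be a subset of $\mathcal{C}$ with dense
  linear span. Then $\CE[\mathcal{F},g] = 0$ if and only if $\delta(G) = 0$
  almost surely.
\end{apptheorem}

\begin{proof}
  If $\delta(G) = 0$ almost surely, every $\langle \delta, f\rangle$ is zero.
  Conversely, suppose that $\CE[\mathcal{F},g] = 0$. Let $\mathcal{N}$ be the
  vector space of bounded Borel functions $u \colon \Delta^m \to \R^m$ with
  $\langle u, f\rangle = 0$ for all $f \in \mathcal{C}$. Call a Borel function
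  $w \colon \Delta^m \to [0,1]$ a mask if $wu \in \mathcal{N}$ for every
  $u \in \mathcal{N}$.

  \emph{Step 1: $\delta \in \mathcal{N}$.} For $f \in \mathcal{F}$ we have
  $\langle \delta, \pm f\rangle \leq 0$. So the linear functional
  $\langle \delta, \cdot\rangle$ vanishes on $\mathcal{F}$. It is continuous in
  the uniform norm because $\delta$ is bounded, and thus it vanishes on
  $\mathcal{C}$.

  \emph{Step 2: the sets whose indicators are masks form a $\sigma$-algebra.}
  Let $u \in \mathcal{N}$. The constant $1$ is a mask. If $w$ is a mask, then so
  is $1-w$, since $u - wu \in \mathcal{N}$. If $w_1, w_2, \ldots$ are masks,
  then applying them in turn gives $w_1 \cdots w_n u \in \mathcal{N}$ for all
  $n$, and by dominated convergence $\prod_{n \geq 1} w_n$ is a mask. For
  indicators these operations are complement and countable intersection.

  \emph{Step 3: this $\sigma$-algebra contains all Borel sets.} Every continuous
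  $w \colon \Delta^m \to [0,1]$ is a mask, since
  $\langle wu, f\rangle = \langle u, wf\rangle = 0$ for $u \in \mathcal{N}$ and
  $f \in \mathcal{C}$. Hence for every non-empty closed set $K$ the function
  \begin{equation*}
    \ind_K = \prod_{n \geq 1} \exp(-\dist(\cdot, K))
  \end{equation*}
  is a mask. The closed sets generate the Borel $\sigma$-algebra.

  \emph{Step 4: $\delta(G) = 0$.} Fix a class $y$, and apply the mask
  $\ind_{\{\delta_y > 0\}}$ to $\delta$. Then
  \begin{equation*}
    0 = \big\langle \ind_{\{\delta_y > 0\}} \delta, e_y \big\rangle = \Expect\big[\max\{\delta_y(G), 0\}\big].
  \end{equation*}
  So almost surely no component of $\delta(G)$ is positive. The components sum
  to zero, and therefore all of them vanish.
\end{proof}

The choice $\mathcal{F} = \mathcal{C}$ also gives Theorem~C.2 of
\citet{widmann19}. The next remark serves only the comparison in the main text.

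\begin{remark}\label{rem:uniqueness}
  Let $P$ and $Q$ be Borel probability measures on $[1/3, 2/3]$ that give the
  same integral to every continuous function. Let $p$ and $q$ be their densities
  with respect to $\mu \coloneqq (P+Q)/2$, chosen with values in $[0,2]$. Take
  $m = 2$, $X \sim \mu$, $g(x) = (x, 1-x)$, and
  \begin{equation*}
    \Prob[Y = 1 \given X = x] = x + \big(p(x) - q(x)\big)/6 \in [0,1].
  \end{equation*}
  Then
  $\langle \delta, f\rangle = \frac{1}{6}\int (f_1 - f_2) \circ g \,\mathrm{d}(P-Q) = 0$
  for all $f \in \mathcal{C}$. Theorem~\ref{thm:main}, applied with any
  universal kernel, yields $p = q$ $\mu$-almost everywhere, that is, $P = Q$.
\end{remark}

\section{Laplacian kernel}

This section proves Theorem~\ref{thm:main_laplace} and is not needed for
Theorem~\ref{thm:main}. We use residuals that are accumulated over orthants, as
in the regression checks of \citet{stute97}. A different representation of the
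Laplacian kernel by indicators is due to \citet{rahimi07} and was applied to
binary calibration by \citet{blasiok23}.

For $a \in \R^m$ let
\begin{equation*}
  O_a \coloneqq \{t \in \Delta^m \colon t_i \geq a_i \text{ for all } i\}
  \quad \text{and} \quad
  \rho(a) \coloneqq \nu^{-m} \exp\big((a_1 + \cdots + a_m - 1)/\nu\big).
\end{equation*}
On the simplex $\|s-t\|_{\mathrm{TV}} = 1 - \sum_i \min\{s_i,t_i\}$, and so
integration in each coordinate gives
\begin{equation}\label{eq:orthants}
  \kappa(s,t) \coloneqq \exp(-\|s-t\|_{\mathrm{TV}}/\nu) = \int_{\R^m} \ind_{O_a}(s) \ind_{O_a}(t) \rho(a) \,\mathrm{d}a.
\end{equation}
In particular $k = \kappa \mathbf{I}_m$ is a kernel. By the reproducing property
and the Cauchy--Schwarz inequality, every $f$ in its RKHS satisfies
$\|f(s) - f(t)\|_2^2 \leq \|f\|_{\mathcal{H}}^2 (2 - 2\kappa(s,t))$. Thus
$\mathcal{H} \subset \mathcal{C}$, and the $\KCE$ is defined.

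\begin{apptheorem}\label{thm:laplace}
  We have $\KCE[\kappa \mathbf{I}_m, g] = 0$ if and only if $\delta(G) = 0$
  almost surely.
\end{apptheorem}

\begin{proof}
  Only the forward implication needs an argument. If the $\KCE$ is zero, then by
  symmetry and scaling $\langle \delta, f\rangle = 0$ for all
  $f \in \mathcal{H}$. Take $f = \kappa(\cdot,t)\delta(t)$, and integrate over
  $t$ with respect to the distribution of an independent copy $G'$ of $G$. By
  \eqref{eq:orthants} and Fubini's theorem, which applies since $\delta$ and
  $\kappa$ are bounded,
  \begin{equation*}
    0 = \Expect\big[\kappa(G,G')\,\delta(G)^\intercal \delta(G')\big] = \int_{\R^m} \|R(a)\|_2^2 \,\rho(a) \,\mathrm{d}a,
    \qquad R(a) \coloneqq \Expect\big[\ind_{O_a}(G)\delta(G)\big].
  \end{equation*}
  So $R$ vanishes Lebesgue-almost everywhere. Every $a \in \R^m$ is therefore a
  limit of zeros $a^{(n)}$ of $R$ that lie below $a$ in each coordinate. Since
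  $\ind_{O_{a^{(n)}}} \to \ind_{O_a}$ pointwise, dominated convergence gives
  $R(a) = 0$.

  Now define $\mathcal{N}$ and its masks as in the proof of
  Theorem~\ref{thm:ce}, with the functions $\ind_{O_a} e_y$ in place of
  $\mathcal{C}$. We have just shown that $\delta \in \mathcal{N}$. Step~2 holds
  without change. Each $\ind_{O_b}$ is a mask, because
  $O_a \cap O_b = O_{\max\{a,b\}}$ with the coordinatewise maximum. The sets
  $O_{c e_i} = \{t \in \Delta^m \colon t_i \geq c\}$ generate the Borel
  $\sigma$-algebra, so every Borel indicator is a mask. Finally, Step~4 applies
  because $e_y = \ind_{O_0} e_y$.
\end{proof}

\end{document}
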